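\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newcommand{\Ceq}{\stackrel{+}{=}}
\newcommand{\Cle}{\stackrel{+}{\leq}}
\newcommand{\Cge}{\stackrel{+}{\geq}}

\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}

\title{A node-by-node proof of the equivalence of\\
the algorithmic Markov conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Janzing and Sch\"olkopf showed that the recursive, local and global Markov
conditions remain equivalent when random variables are replaced by strings and
entropy by Kolmogorov complexity. The known proofs reduce this to an earlier
d-separation theorem, either for probability distributions or for
semi-graphoids. Here we give a direct proof.

We expand each joint complexity along one fixed ordering of the graph and compare
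the terms that belong to the same node. The comparison uses a single rule: further
conditions do not increase complexity. Summing over the nodes shows that the
dependence between d-separated sets is at most the error in the recursion formula.

All statements hold up to additive constants, as in the original theorem. The only
result quoted is the chain rule for the complexity of a pair.
\end{abstract}

\section{Introduction to the algorithmic Markov conditions}

Whether a causal graph fits a collection of individual objects can be asked in
three ways. Is it optimal to describe each object from its direct causes? Do the
direct causes screen each object off from its non-effects? Does every
d-separation in the graph correspond to an independence? The central theorem of
Janzing and Sch\"olkopf \cite[Theorem~3]{JS} says that the three questions have
the same answer. We state it in Subsection~\ref{Subsec:Three}, review the known
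proofs in Subsection~\ref{Subsec:Known}, and give the new one in
Section~\ref{Sec:Proof}.

\subsection{Three versions of the condition}
\label{Subsec:Three}

Let $G$ be a directed acyclic graph (DAG) on $V=\{1,\dots,n\}$, numbered so that
arrows point from smaller to larger nodes. Node $j$ carries a binary string
$x_j$. Its set of parents is $pa_j$, and $nd_j\supseteq pa_j$ is the set of nodes
other than $j$ that are not descendants of $j$. Inside a complexity or an
information, a set of nodes stands for the tuple of its strings, in a computable
and uniquely decodable encoding.

We write $K$ for prefix complexity and $x^*$ for the lexicographically first
shortest program for $x$. The relations $\Ceq$, $\Cle$, $\Cge$ hold up to an
additive constant that does not depend on the strings. As in \cite{JS}, the
constant may depend on $n$ and on the universal machine.

\begin{Definition}[conditional algorithmic information]${}$\\ \label{defI}
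For strings $x,y,z$, put
\[
I(x:y|z):=K(y|z)-K(y|x,K(x|z),z)\,.
\]
\end{Definition}

\begin{Definition}[d-separation]${}$\\
A path is a sequence of distinct nodes in which consecutive nodes are joined by an
arrow of either direction. An inner node is a collider if both of its arrows on
the path point to it. A set $R$ blocks the path if some inner non-collider is in
$R$, or if some collider is outside $R$ and has no descendant in $R$. The set $R$
d-separates $S$ and $T$ if it blocks all paths from $S\setminus R$ to
$T\setminus R$.
\end{Definition}

For disjoint sets this is the usual definition. The proof is equally valid if
statement III below is restricted to disjoint sets.

\begin{Theorem}[equivalence of the three conditions \cite{JS}]${}$\\ \label{main}
The following statements are equivalent:
\begin{enumerate}[{\em I.}]
\item {\bf Recursive form:}
$K(x_1,\dots,x_n)\Ceq\sum_{j=1}^n K(x_j|pa_j^*)$.
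\item {\bf Local Markov condition:}
$I(x_j:nd_j|pa_j^*)\Ceq 0$ for all $j$.
\item {\bf Global Markov condition:}
$I(S:T|R^*)\Ceq 0$ whenever $R$ d-separates $S$ and $T$.
\end{enumerate}
\end{Theorem}

Equivalence means that a bound on the error in one statement gives bounds on the
errors in the others, uniformly in the strings. The proof makes these bounds
explicit. With
\[
\Delta:=\sum_{j=1}^n K(x_j|pa_j^*)-K(x_1,\dots,x_n)\,,
\]
it shows for {\it arbitrary} strings that, if $R$ d-separates $S$ and $T$,
\begin{equation}\label{sandwich}
0\;\Cle\; I(S:T|R^*)\;\Cle\;\Delta\;\Cle\;\sum_{j=1}^n I(x_j:nd_j|pa_j^*)\,.
\end{equation}

\subsection{Known proofs and related ideas}
\label{Subsec:Known}

The difficulty is to reach III. The proof in \cite{JS} builds a probability
distribution on all $n$-tuples of strings from the weights $2^{-K(x_j|pa_j^*)}$.
It then compares the marginals and conditionals of this distribution with
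complexities, and applies the statistical d-separation theorem.

The simplest earlier route we know is axiomatic. Steudel, Janzing and Sch\"olkopf
\cite{SJS} show that a submodular information measure satisfies the semi-graphoid
axioms, and they extend the equivalence to such measures. Once the axioms are
verified, the global condition follows from a theorem of Verma and Pearl
\cite{VP} and Lauritzen et al.~\cite{LDLL}. This is the argument in
\cite[Theorem~14]{SA} and, recently, in \cite[Theorem~3.1]{LZ}. The work lies in
the quoted theorem, which is proved by induction on the graph. One removes a
terminal node and distinguishes whether it belongs to $S$, $T$, $R$ or none of
them. One then finds suitable new separations in the smaller graph and combines
the resulting independences by the axioms. Moreover, submodularity of $K$ is
quoted in \cite{SJS} with a logarithmic error, so constant precision also requires
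a statement like Lemma~\ref{four} below.

The proof given here needs no auxiliary distribution, no axioms of independence
and no induction on the graph. It uses only the one separation that is given. Its
main step is the nodewise inequality~(\ref{node}), which we have not found in the
literature.

The other ingredients are known, and we include proofs so that the whole argument
is visible. Lemma~\ref{four} is standard algorithmic information theory
(cf.~\cite{Chaitin,GTV}). Lemma~\ref{split} is a form of the moralization
criterion of \cite{LDLL}, and rerouting a path at a collider is the usual way to
prove that criterion. Deleting the arrows that leave $R$, instead of moralizing,
is taken from \cite{Kramer,Darwiche,FK}. Expanding several joint entropies along
one ordering is familiar from proofs of Shearer's inequality (see \cite{MT}).
Finally, the polymatroid analog of the middle inequality in (\ref{sandwich}) is
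due to Kenig \cite{Kenig1,Kenig2}. She shows that exact implications can be made
quantitative, and takes the exact implication from the d-separation theorem. Here
the inequality is proved first, and the theorem follows from it.

\section{Comparing descriptions node by node}
\label{Sec:Proof}

\subsection{Conditioning on shortest programs}

We quote the chain rule of Levin, G\'acs and Chaitin \cite{Gacs,Chaitin} (see also
\cite[Section~3.9]{LV}): for all strings $x,y$,
\begin{equation}\label{chain}
K(x,y)\Ceq K(x)+K(y|x,K(x))\,.
\end{equation}
The earlier proofs rely on it as well.

Write $a\equiv b$ if $K(a|b)\Ceq K(b|a)\Ceq 0$. Such strings are interchangeable
in any complexity, at constant cost. Since $K(x,x^*)\Cle K(x)$, eq.~(\ref{chain})
gives $K(x^*|x,K(x))\Ceq 0$, so $x^*\equiv(x,K(x))$. Hence the last term of
(\ref{chain}) may be written as $K(y|x^*)$. It also follows that $a\equiv b$
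implies $a^*\equiv b^*$. In particular, order and repetitions within a tuple do
not matter, even under the star.

\begin{Lemma}[information given a shortest program]${}$\\ \label{four}
For all strings $x,y,z$,
\begin{align}
0\Cle I(x:y|z^*)&\Ceq K(y|z^*)-K(y|(z,x)^*)\label{twoterm}\\
&\Ceq K(z,x)+K(z,y)-K(z,x,y)-K(z)\,.\label{fourterm}
\end{align}
\end{Lemma}

\noindent
Proof: The inequality follows from Definition~\ref{defI}, because a program may
ignore part of its input. Eq.~(\ref{fourterm}) follows from (\ref{twoterm}) by the
chain rule. For the equality in (\ref{twoterm}) it suffices to show
\[
(x,K(x|z^*),z^*)\equiv(z,x)^*\,.
\]
The left side provides $z$, $x$ and $K(z,x)\Ceq |z^*|+K(x|z^*)$, and therefore
$(z,x)^*$. Conversely, $z^*$ followed by a shortest program for $x$ given $z^*$
describes $(z,x,z^*)$ in $K(z,x)+O(1)$ bits. By the chain rule,
\[
K(z^*|(z,x)^*)\Ceq K(z,x,z^*)-K(z,x)\Cle 0\,.
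\]
Thus $(z,x)^*$ provides $z^*$, $x$ and $K(x|z^*)\Ceq|(z,x)^*|-|z^*|$. $\Box$

\vspace{0.3cm}
If $K(a|b)\Ceq 0$, then $(a,b)\equiv b$, and (\ref{twoterm}) yields the rule on
which everything rests:
\begin{equation}\label{mono}
K(y|b^*)\Cle K(y|a^*)\qquad\text{whenever } K(a|b)\Ceq 0\,.
\end{equation}
By (\ref{twoterm}) and (\ref{mono}), $I(S:T|R^*)$ is non-decreasing in $S$, up to
a constant. By (\ref{fourterm}), it is symmetric in $S$ and $T$, and unaffected by
removing nodes of $R$ from them.

\subsection{Splitting the graph along the separating set}

We call $F_j:=\{j\}\cup pa_j$ the {\it family} of $j$.

\begin{Lemma}[two sides of a d-separation]${}$\\ \label{split}
If $R$ d-separates $S$ and $T$, there are sets $U\supseteq S$ and $W\supseteq T$
with $U\cap W=R$ such that every $j\in U\cup W$ satisfies $F_j\subseteq U$ or
$F_j\subseteq W$.
\end{Lemma}

\noindent
Proof: We may assume that $S$ and $T$ do not meet $R$. Let $A$ consist of
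$S\cup T\cup R$ and all its ancestors. Let $H$ be the graph obtained by
restricting $G$ to $A$ and deleting all arrows with tail in $R$.

Suppose that $H$ contains a path from $S$ to $T$, and choose one, $p$, with the
fewest colliders. Its inner non-colliders are tails of arrows of $H$, so they are
outside $R$. Since $p$ is blocked, it has a collider $c\notin R$ without
descendants in $R$. As $c\in A$, a directed path $q$ (possibly of length zero)
leads from $c$ to $S\cup T$, by symmetry to some $s\in S$. This path avoids $R$
and hence lies in $H$. Let $t\in T$ be the end of $p$, and let $v$ be the last
node of $q$ on the segment of $p$ from $c$ to $t$. Follow $q$ backwards from $s$
to $v$, and then $p$ from $v$ to $t$. The colliders of this new path are those of
$p$ strictly between $v$ and $t$. They do not include $c$, which contradicts the
choice of $p$.

Thus the union $C$ of the connected components of $H$ that meet $S$ is disjoint
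from $T$. Put $U:=C\cup R$ and $W:=(A\setminus C)\cup R$. Each parent of a node
$j\in A$ is in $R$ or in the same component as $j$, which proves the claim.
$\Box$

\subsection{One inequality per node}

\noindent
Proof of Theorem~\ref{main}: For $B\subseteq V$, define the cost of node $j$ in
$B$ by
\[
d_j(B):=\begin{cases}
K\big(x_j\,\big|\,(B\cap\{1,\dots,j-1\})^*\big)&\text{if } j\in B\,,\\
0&\text{if } j\notin B\,.
\end{cases}
\]
The chain rule gives $K(B)\Ceq\sum_j d_j(B)$, and (\ref{mono}) says that a node is
cheaper in a larger set:
\begin{equation}\label{cheaper}
d_j(B')\Cle d_j(B)\qquad\text{for } j\in B\subseteq B'\,.
\end{equation}
Since $d_j(F_j)=K(x_j|pa_j^*)$, we have
\begin{equation}\label{defect}
\Delta\Ceq\sum_{j=1}^n\delta_j\,,\qquad\text{where}\quad
\delta_j:=d_j(F_j)-d_j(V)\Cge 0\,.
\end{equation}

\noindent
I $\Rightarrow$ III: Let $R$ d-separate $S$ and $T$, and take $U,W$ from
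Lemma~\ref{split}. We claim that every node $j$ satisfies
\begin{equation}\label{node}
d_j(U)+d_j(W)-d_j(U\cup W)-d_j(R)\Cle\delta_j\,.
\end{equation}
If $j\notin U\cup W$, the left side is zero. Otherwise we may assume
$F_j\subseteq U$ by symmetry, and the claim follows from
\[
d_j(U)\Cle d_j(F_j)\,,\qquad d_j(V)\Cle d_j(U\cup W)\,,\qquad
d_j(W)\Cle d_j(R)\,.
\]
These are instances of (\ref{cheaper}), except for the last one when $j\notin R$.
In that case $j\in U\setminus W$, and both of its sides are zero.

We now enlarge $S,T$ to $U,W$, apply (\ref{fourterm}), and sum (\ref{node})
over $j$:
\begin{align*}
0\Cle I(S:T|R^*)&\Cle I(U:W|R^*)\\
&\Ceq K(U)+K(W)-K(U\cup W)-K(R)\Cle\Delta\,.
\end{align*}
Statement I says $\Delta\Ceq 0$, so III follows.

\vspace{0.2cm}
\noindent
III $\Rightarrow$ II: It suffices to check that $pa_j$ blocks every path from $j$
to $nd_j\setminus pa_j$. If the path starts with $j\leftarrow i$, then $i$ is an
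inner non-collider in $pa_j$. If it starts with $j\rightarrow i$, it has a
collider, because it ends in a non-descendant. The first collider is a descendant
of $j$, so by acyclicity neither it nor any of its descendants is in $pa_j$.

\vspace{0.2cm}
\noindent
II $\Rightarrow$ I: Since $pa_j\subseteq\{1,\dots,j-1\}\subseteq nd_j$,
ineq.~(\ref{mono}) and Lemma~\ref{four} give
\[
\delta_j\Cle K(x_j|pa_j^*)-K(x_j|nd_j^*)\Ceq I(x_j:nd_j|pa_j^*)\,.
\]
By (\ref{defect}), $0\Cle\Delta\Cle\sum_j I(x_j:nd_j|pa_j^*)$. Hence II implies
$\Delta\Ceq 0$. This proves the theorem and (\ref{sandwich}). $\Box$

\subsection{Strings generated from independent inputs}

Janzing and Sch\"olkopf justify the Markov condition by a model of computation
\cite[Theorem~4]{JS}, applying Theorem~\ref{main} to a graph with $2n$ nodes. We
note that this companion result needs only Lemma~\ref{four}. The argument is the
algorithmic version of the familiar one for structural equations.

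\begin{Theorem}[independent inputs imply the Markov condition \cite{JS}]${}$\\
Suppose that a program of length $O(1)$ computes each $x_j$ from $pa_j$ and a
string $u_j$. Suppose also that the inputs are independent, in the sense that
$K(u_j|m_j^*)\Ceq K(u_j)$ for $m_j:=(u_i)_{i\neq j}$. Then {\rm II} holds, and
hence so do {\rm I} and {\rm III}.
\end{Theorem}

\noindent
Proof: The set $nd_j$ contains all parents of its members, so its strings,
including $pa_j$, are computed from $m_j$ by a program of length $O(1)$. Using
(\ref{twoterm}) and (\ref{mono}) in each argument in turn, we may replace $x_j$ by
$u_j$ and $nd_j$ by $m_j$:
\begin{align*}
0\Cle I(x_j:nd_j|pa_j^*)&\Cle I(m_j:u_j|pa_j^*)
\Ceq K(u_j|pa_j^*)-K(u_j|m_j^*)\\
&\Cle K(u_j)-K(u_j|m_j^*)\Ceq 0\,.\qquad\Box
\end{align*}

\section{Conclusions}

The equivalence of the algorithmic Markov conditions can be proved from the chain
rule without passing through another d-separation theorem. The proof makes two
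points visible.

\vspace{0.2cm}
\noindent
(1) The errors are attached to individual nodes. Describing $x_j$ from its
parents, instead of from all its predecessors, wastes $\delta_j$ bits. The node
contributes at most this amount to the dependence between the two sides of any
d-separation.

\vspace{0.2cm}
\noindent
(2) No threshold for independence has to be fixed in advance. For any given
strings, an error of $\Delta$ bits in the recursion formula allows at most
$\Delta+O(1)$ bits of conditional information between d-separated sets.

\end{document}
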